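\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\kb}{\mathbf k}
\newcommand{\pb}{\mathbf p}
\newcommand{\qb}{\mathbf q}
\newcommand{\cb}{\mathbf c}
\newcommand{\mb}{\mathbf m}
\newcommand{\zerob}{\mathbf 0}
\newcommand{\thetab}{\boldsymbol\theta}
\newcommand{\Pfrak}{\mathfrak P}
\newcommand{\Dcal}{\mathcal D}

\title{An Exact Barrier for the\\ Multidimensional $\nu$-Moment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\nu$-moment problem asks for a spectral density in $d$ variables with prescribed covariances and generalized cepstral coefficients. Zhu and Zorzi proved that, for $\nu\geq d/2$, its regularized dual has a unique solution and that this solution is an interior point. We give a short, self-contained proof of their theorem. Adding the squared error in the variance to the dual function turns it into a barrier without changing its stationary points, so that no analysis of the dual function on the boundary is needed.
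\end{abstract}

\section{Introduction}

The spectral density of a stationary random field often has to be recovered from finitely many moments. A standard method is to maximize an entropy under the moment constraints. The dual problem is finite-dimensional, and it yields a rational spectral density whenever its solution is an interior point of the feasible set.

In dimension $d=1$, Byrnes, Gusev and Lindquist \cite{BGL} obtained an interior solution for covariance data, and Enqvist \cite{Enqvist} included cepstral data by regularizing the dual. In dimension $d\geq3$ the solution can lie on the boundary \cite{KLR,RKL}. To prevent this, Zhu and Zorzi introduced an entropy and cepstral coefficients depending on a parameter $\nu$. They obtained an interior solution first for $\nu\geq d/2+1$ \cite{ZZ1}, and then, with a different regularizer, for $\nu\geq d/2$ \cite[Thm.~1]{ZZ2}.

The difficulty in the second result is that the regularized dual function $J$ can remain finite on the boundary. The proof in \cite{ZZ2}, the only one we know of, therefore has two stages. It first produces a minimizer in the closed feasible set. It then excludes boundary points, as in \cite{BGL}, by studying the continuity and the slope of $J$ along a ray issuing from such a point. This takes four lemmas and three propositions, which rest in turn on \cite[Lemmas 5.5 and 5.6]{ZZ1} and \cite[Props.~5.3 and A.4]{ZFKZ}.

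Our purpose is to reach the interior solution in one stage. We minimize $J+E^2/2$ over the \emph{open} feasible set, where $E$ is the error in the variance constraint. One inequality shows that the minimum is attained, and one partial derivative shows that $E=0$ there. The minimizer is thus a stationary point of $J$. Beyond elementary analysis, we use only Fatou's lemma.

Several ingredients have precedents. Adding a squared residual of the optimality conditions is the idea behind the exact augmented Lagrangians of Di Pillo and Grippo \cite{DG}. The divergence of $E$ at the boundary is also what drives \cite[Prop.~3]{ZZ2}. Karlsson, Lindquist and Ringh \cite[Thms.~3.4 and 4.4]{KLR} find an interior stationary point directly for the logarithmic entropy with a fixed numerator, using properness of the moment map and Hadamard's global inverse function theorem; see also \cite{BL}. Minimization over the open set is used in \cite{ZZ3} for a matrix-valued problem with $d=1$, where the regularized dual function is already a barrier.

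Section~\ref{sec:problem} states the problem. Section~\ref{sec:dual} reduces it to finding a stationary point, and Section~\ref{sec:main} finds one. Section~\ref{sec:example} gives an example, on which the proof does not depend, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:problem}

Fix $d\geq1$ and real numbers $\nu>1$, $\lambda>0$. (In \cite{ZZ2} $\nu$ is an integer, which makes the spectrum rational but plays no role in our proof.) The symbol $\int$ denotes integration over $\Tbb^d=(0,2\pi]^d$ with respect to normalized Lebesgue measure, and $1/0:=\infty$.

Let $\Lambda=-\Lambda\subset\mathbb Z^d$ be a finite set containing $\zerob$, and let $\Lambda_0=\Lambda\setminus\{\zerob\}$. The data are real covariances $\cb=\{c_\kb\}_{\kb\in\Lambda}$ and real $\nu$-cepstral coefficients $\mb=\{m_\kb\}_{\kb\in\Lambda_0}$, with $c_{-\kb}=c_\kb$ and $m_{-\kb}=m_\kb$. The $\nu$-moment problem is to maximize $\int\Phi^{1-1/\nu}$ over $\Phi\geq0$ subject to
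\[
c_\kb=\int e^{i\ip{\kb}{\thetab}}\Phi,\qquad
m_\kb=\frac{\nu}{\nu-1}\int e^{i\ip{\kb}{\thetab}}\Phi^{1-1/\nu},
\]
for $\kb\in\Lambda$ and $\kb\in\Lambda_0$, respectively.

The dual variables $P,Q$ belong to the finite-dimensional space $\Pfrak$ of trigonometric polynomials
\[
Q(\thetab)=\sum_{\kb\in\Lambda}q_\kb e^{-i\ip{\kb}{\thetab}},
\qquad q_{-\kb}=q_\kb\in\mathbb R,
\]
all of which are real and even. Write $p_\kb$ for the coefficients of $P$, and put
\[
\Dcal:=\{(P,Q)\in\Pfrak^2:\ p_\zerob=1,\ P>0,\ Q>0\text{ on }\Tbb^d\}.
\]
This set, denoted $\Pfrak_{+,o}\times\Pfrak_+$ in \cite{ZZ2}, is open in the affine space $\{p_\zerob=1\}$. Its closure $\overline\Dcal$ is obtained by allowing $P,Q\geq0$. The regularized dual function of \cite{ZZ2} is
\begin{align}
J(P,Q)&:=\frac1{\nu-1}\int g(P,Q)+\ip{\qb}{\cb}-\ip{\pb}{\mb},\label{eq:J}\\
g(x,y)&:=x^\nu/y^{\nu-1}+\lambda/x^\nu,\nonumber
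\end{align}
where $\ip{\qb}{\cb}=\sum_\Lambda q_\kb c_\kb$ and $\ip{\pb}{\mb}=\sum_{\Lambda_0}p_\kb m_\kb$. We set $g(x,y)=\infty$ when $xy=0$, so that $J$ is defined on $\overline\Dcal$.\footnote{For $Q\not\equiv0$ the zeros of $PQ$ form a null set, so this agrees with the convention of \cite{ZZ2}, where they are left out of the integral. For $Q\equiv0$ it gives $J=\infty$.}

\begin{problem}
For feasible covariances and $\nu\geq d/2$, show that $J$ has exactly one minimizer in $\overline\Dcal$, and that it lies in $\Dcal$.
\end{problem}

\section{Dual problem}\label{sec:dual}

Near any point of $\Dcal$ both polynomials are bounded away from zero. Hence $J$ is smooth on $\Dcal$, and differentiation under the integral sign gives
\begin{multline}\label{eq:dJ}
\delta J(P,Q;\delta P,\delta Q)=\ip{\delta\qb}{\cb}-\int\delta Q\,(P/Q)^\nu\\
-\ip{\delta\pb}{\mb}
+\frac{\nu}{\nu-1}\int\delta P\Big[(P/Q)^{\nu-1}-\frac{\lambda}{P^{\nu+1}}\Big].
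\end{multline}
A point of $\Dcal$ is \emph{stationary} if this vanishes for all $\delta P,\delta Q\in\Pfrak$ with $\delta p_\zerob=0$. By the usual tangent argument, it suffices to find one such point.

\begin{proposition}\label{prop:unique}
A stationary point $(\hat P,\hat Q)\in\Dcal$ of $J$ is the unique minimizer of $J$ in $\overline\Dcal$.
\end{proposition}

\begin{proof}
Let $a,b,x,y>0$ and $r=a/b$. The strictly convex functions $t^\nu$ and $t^{-\nu}$ lie above their tangents at $r$ and $a$, respectively, so
\begin{align*}
y\,(x/y)^\nu&\geq\nu r^{\nu-1}x-(\nu-1)r^\nu y,\\
x^{-\nu}&\geq a^{-\nu}-\nu a^{-\nu-1}(x-a).
\end{align*}
Both are equalities exactly when $(x,y)=(a,b)$. Adding $\lambda$ times the second to the first, and subtracting the value at $(a,b)$, we get
\begin{multline}\label{eq:tangent}
g(x,y)-g(a,b)\geq\nu\big(r^{\nu-1}-\lambda a^{-\nu-1}\big)(x-a)\\
-(\nu-1)r^\nu(y-b),
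\end{multline}
strictly unless $(x,y)=(a,b)$. This is trivially true for $xy=0$ as well. For $(P,Q)\in\overline\Dcal$, take $(x,y,a,b)=(P,Q,\hat P,\hat Q)$ and integrate:
\[
J(P,Q)-J(\hat P,\hat Q)\geq\delta J(\hat P,\hat Q;P-\hat P,Q-\hat Q)=0.
\]
Equality forces $(P,Q)=(\hat P,\hat Q)$ almost everywhere, hence everywhere.
\end{proof}

\section{An interior-point solution for $\nu\geq d/2$}\label{sec:main}

On $\Dcal$, define the variance error and the augmented function
\begin{equation}\label{eq:F}
E(P,Q):=c_\zerob-\int(P/Q)^\nu,\qquad F:=J+\tfrac12E^2.
\end{equation}
Both are smooth. We show that $F$ has a minimizer, and then that the added term vanishes there.

\subsection{Existence of a minimizer of $F$ in $\Dcal$}

The hypothesis on the data is that of \cite{ZZ2}.

\begin{assumption}[Feasibility]\label{ass}
There is an integrable function $\Phi_0\geq0$, positive on some open ball, with $c_\kb=\int e^{i\ip{\kb}{\thetab}}\Phi_0$ for all $\kb\in\Lambda$.
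\end{assumption}

The dimension enters only through the following known fact (cf.\ \cite[Prop.~A.4]{ZFKZ}), whose proof we include.

\begin{lemma}\label{lem:zero}
Let $\nu\geq d/2$. If $R\in\Pfrak$ is nonnegative and $\int R^{-\nu}<\infty$, then $R>0$ everywhere.
\end{lemma}

\begin{proof}
View $R$ as a periodic function on $\mathbb R^d$. A zero $\thetab_0$ of $R$ is a minimum, so Taylor's formula gives $R(\thetab)\leq M|\thetab-\thetab_0|^2$ for some $M>0$. In polar coordinates on the unit ball about $\thetab_0$, we see that $\int R^{-\nu}$ is at least a positive multiple of $\int_0^1\rho^{d-1-2\nu}\,\mathrm d\rho=\infty$.
\end{proof}

\begin{proposition}\label{prop:exist}
If Assumption~\ref{ass} holds and $\nu\geq d/2$, then $F$ attains its minimum over $\Dcal$.
\end{proposition}

\begin{proof}
It is enough to show that the nonempty set
\[
K:=\{(P,Q)\in\Dcal:\ F(P,Q)\leq F(1,1)\}
\]
is compact. On $\Dcal$ we have $|p_\kb|\leq\int P=1$ and $\ip{\qb}{\cb}=\int Q\Phi_0$. Dropping the positive term $P^\nu/Q^{\nu-1}$ from \eqref{eq:J}, we find that on $K$
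\begin{equation}\label{eq:key}
\int Q\Phi_0+\frac{\lambda}{\nu-1}\int P^{-\nu}+\frac12E^2\leq C,
\end{equation}
where $C:=F(1,1)+\sum_{\Lambda_0}|m_\kb|$. The three terms are nonnegative, so each is at most $C$.

The first term bounds $Q$. Indeed, $R\mapsto\int|R|\Phi_0$ is a norm on the finite-dimensional space $\Pfrak$, because a trigonometric polynomial that vanishes on a ball is zero. As $|p_\kb|\leq1$, the set $K$ is bounded.

Now let $(P,Q)\in\overline\Dcal$ be the limit of a sequence in $K$. The second term and Fatou's lemma give $\int P^{-\nu}<\infty$, so $P>0$ by Lemma~\ref{lem:zero}. The third term and Fatou's lemma then give
\[
(\min P)^\nu\int Q^{-\nu}\leq\int(P/Q)^\nu\leq c_\zerob+\sqrt{2C},
\]
so $Q>0$ by Lemma~\ref{lem:zero}. Thus $(P,Q)$ lies in $\Dcal$, where $F$ is continuous, and therefore in $K$. Hence $K$ is closed.
\end{proof}

\subsection{Exactness of the barrier}

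We can now prove the theorem of Zhu and Zorzi.\footnote{Theorem~1 in the arXiv version of \cite{ZZ2} is printed with $\nu>d/2$, while its abstract and proof have $\nu\geq d/2$. We include the endpoint.}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\nu\geq d/2$. Then $J$ has a unique minimizer $(\hat P,\hat Q)$ in $\overline\Dcal$. It belongs to $\Dcal$ and satisfies
\begin{subequations}\label{eq:moments}
\begin{align}
c_\kb&=\int e^{i\ip{\kb}{\thetab}}(\hat P/\hat Q)^\nu,\label{eq:cov}\\
m_\kb&=\frac{\nu}{\nu-1}\int e^{i\ip{\kb}{\thetab}}
\Big[(\hat P/\hat Q)^{\nu-1}-\frac{\lambda}{\hat P^{\nu+1}}\Big],\label{eq:cep}
\end{align}
\end{subequations}
for $\kb\in\Lambda$ and $\kb\in\Lambda_0$, respectively. That is, the density $(\hat P/\hat Q)^\nu$ has covariances $c_\kb$ and $\nu$-cepstral coefficients $m_\kb+\varepsilon_\kb$, where
\[
\varepsilon_\kb=\frac{\lambda\nu}{\nu-1}\int e^{i\ip{\kb}{\thetab}}\hat P^{-\nu-1}.
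\]
\end{theorem}

\begin{proof}
Let $(\hat P,\hat Q)\in\Dcal$ minimize $F$, as in Proposition~\ref{prop:exist}. Since $\Dcal$ is open, $\nabla F=0$ at this point. By \eqref{eq:dJ} we have $\partial J/\partial q_\zerob=E$, so
\begin{equation}\label{eq:exact}
\frac{\partial F}{\partial q_\zerob}
=E+E\,\frac{\partial E}{\partial q_\zerob}
=E\,\Big(1+\nu\int\frac{P^\nu}{Q^{\nu+1}}\Big).
\end{equation}
The last factor is positive. Hence $E=0$ at $(\hat P,\hat Q)$, and there
\[
\nabla J=\nabla F-E\,\nabla E=0.
\]
By Proposition~\ref{prop:unique}, $(\hat P,\hat Q)$ is the unique minimizer of $J$ in $\overline\Dcal$.

Finally, take $(\delta P,\delta Q)$ in \eqref{eq:dJ} equal to $(0,\cos\ip{\kb}{\thetab})$ for $\kb\in\Lambda$, and to $(\cos\ip{\kb}{\thetab},0)$ for $\kb\in\Lambda_0$. This gives \eqref{eq:moments} with cosines in place of the exponentials, which is the same because $\hat P$ and $\hat Q$ are even.
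\end{proof}

\begin{remark}
Identity \eqref{eq:exact} takes the place of the boundary analysis in \cite[Sec.~IV-B]{ZZ2}, with its case distinctions, continuity along a ray and limiting slope. We also need neither the Hessian of $g$ nor a minimizer in $\overline\Dcal$ obtained in advance by lower semicontinuity. The stationary point is found without evaluating $J$ at any boundary point.
\end{remark}

\section{An example}\label{sec:example}

Let $\Lambda$ consist of $\zerob$ and the positive and negative unit vectors. Consider the polynomial $Q_*=\sum_{j=1}^d(1-\cos\theta_j)$ of Lang and McClellan, see \cite[Ex.~3.7]{KLR}. It is comparable to $|\thetab|^2$ on $[-\pi,\pi]^d$, so $\int Q_*^{-s}$ is finite exactly when $s<d/2$.

Suppose first that $d/2\leq\nu<d/2+1$, for instance $d=3$ and $\nu=2$. As $t\downarrow0$, the values $J(1,Q_*+t)$ stay bounded, whereas $E(1,Q_*+t)\to-\infty$. So $J$ alone is not a barrier in this range, and the term $E^2/2$ supplies the missing growth.

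Suppose next that $1<\nu<d/2$, and define $\cb,\mb$ by \eqref{eq:moments} with $(\hat P,\hat Q)=(1,Q_*)$. Assumption~\ref{ass} holds with $\Phi_0=Q_*^{-\nu}$. For $(P,Q)\in\overline\Dcal$, inequality \eqref{eq:tangent} applies almost everywhere with $(x,y,a,b)=(P,Q,1,Q_*)$, and its right-hand side is integrable. Integrating as in Proposition~\ref{prop:unique} shows that the boundary point $(1,Q_*)$ is the unique minimizer of $J$. Thus the threshold $d/2$ in Theorem~\ref{thm:main} cannot be lowered.

\section{Conclusions}\label{sec:concl}

We have reproved the theorem of \cite{ZZ2} for every real $\nu>1$ with $\nu\geq d/2$. The squared variance error keeps the denominator away from the boundary and vanishes at the optimum, so it introduces no bias. Existence then follows from the bound \eqref{eq:key} and the identity \eqref{eq:exact}, and uniqueness from two tangent lines.

\begin{thebibliography}{10}

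\bibitem{BGL}
C.~I. Byrnes, S.~V. Gusev, and A.~Lindquist, ``A convex optimization approach to the rational covariance extension problem,'' \emph{SIAM J. Control Optim.}, vol.~37, no.~1, pp.~211--229, 1998.

\bibitem{Enqvist}
P.~Enqvist, ``A convex optimization approach to ARMA$(n,m)$ model design from covariance and cepstral data,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~3, pp.~1011--1036, 2004.

\bibitem{KLR}
J.~Karlsson, A.~Lindquist, and A.~Ringh, ``The multidimensional moment problem with complexity constraint,'' \emph{Integral Equations Operator Theory}, vol.~84, no.~3, pp.~395--418, 2016.

\bibitem{RKL}
A.~Ringh, J.~Karlsson, and A.~Lindquist, ``Multidimensional rational covariance extension with applications to spectral estimation and image compression,'' \emph{SIAM J. Control Optim.}, vol.~54, no.~4, pp.~1950--1982, 2016.

\bibitem{ZZ1}
B.~Zhu and M.~Zorzi, ``A well-posed multidimensional rational covariance and generalized cepstral extension problem,'' \emph{SIAM J. Control Optim.}, vol.~61, 2023. arXiv:2110.06425.

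\bibitem{ZZ2}
B.~Zhu and M.~Zorzi, ``A weaker regularity condition for the multidimensional $\nu$-moment problem,'' 2023. arXiv:2302.12965.

\bibitem{ZFKZ}
B.~Zhu, A.~Ferrante, J.~Karlsson, and M.~Zorzi, ``M$^2$-spectral estimation: A flexible approach ensuring rational solutions,'' \emph{SIAM J. Control Optim.}, vol.~59, no.~4, pp.~2977--2996, 2021.

\bibitem{DG}
G.~Di~Pillo and L.~Grippo, ``A new class of augmented Lagrangians in nonlinear programming,'' \emph{SIAM J. Control Optim.}, vol.~17, no.~5, pp.~618--628, 1979.

\bibitem{BL}
C.~I. Byrnes and A.~Lindquist, ``Interior point solutions of variational problems and global inverse function theorems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~17, pp.~463--481, 2007.

\bibitem{ZZ3}
B.~Zhu and M.~Zorzi, ``On the spectral estimation of VARMA processes,'' 2026. arXiv:2611.13973.

\end{thebibliography}
\end{document}
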